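\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]
\newtheorem{question}{Question}[section]
\DeclareMathOperator{\Var}{Var}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}

\title{\Large\bf The smallest detectable systematic anomalies when inputs are multivariate stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\noindent
{\bf Abstract.}
We determine how small a systematic anomaly can be and still be detected from $n$ input-output pairs. The transfer function is unknown, has H\"older smoothness $s$, and acts on a $k$-dimensional stationary time series, such as a Gaussian vector ARMA series. In statistical terms, we find the minimax rate for testing whether a nonparametric regression is noiseless. The rate is obtained for all $s>0$ and $k\ge 1$, including its logarithmic factors. When $s>1$, there is a phase transition at dimension four. With at most three input coordinates, anomalies become detectable at the size at which the data cease to fit any admissible transfer function. With four or more, they can be detected while the data still fit one exactly.

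\section{Introduction}
\label{intro}

A properly working control system turns each input into an output by a fixed rule, its transfer function. Faulty equipment or an intruder may add a small random error to every output, and such a systematic anomaly produces neither outliers nor change points. \citet{GZ2018} proposed to detect it by sorting the outputs according to the inputs and measuring how much the sorted outputs oscillate. \citet{SYZ2020} justified the method for stationary time series inputs and anomalies of a fixed size. They observed in experiments that smaller anomalies require longer observation, and they left multivariate inputs as an open problem. It is natural to ask how small a detectable anomaly can be, and which method reaches that limit when there are several inputs.

The closest statistical literature concerns estimation of the noise variance $\sigma^2$ in a regression with smoothness $s$ and $k$ covariates. On a regular grid, the unknown regression function contributes an error of order $n^{-2s/k}$ \citep{WBCL2008,CLW2009}, which corresponds to $\sigma\asymp n^{-s/k}$. The order $n^{-s/k}$ is also the best accuracy with which a function can be recovered from noiseless random samples \citep{KK2013,KS2024}.

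Random designs contain unusually close pairs of points. These are used in the Gamma test \citep{EJ2002} and in the estimators of \citet{MSW2003}, \citet{RLTV2008} and \citet{SGWH2020}, the last of whom found the minimax rate for $k=1$. For differentiable regression functions and rough unknown design densities, \citet{AP2026} obtained upper and lower bounds that differ by a subpolynomial factor. These minimax results allow noise of order one. The error in $\sigma^2$ is then at least of order $n^{-1/2}$, and the lower bounds rely on noise being present under all the hypotheses compared. They do not determine when $\sigma>0$ can be told from $\sigma=0$.

The present paper solves this testing problem for every $s$ and $k$. The threshold is always smaller than $n^{-s/k}$ by a power of $n$, so that one can detect anomalies far smaller than the accuracy with which the transfer function can be learnt. For $s\le 1$, the answer is the one suggested by the known close-pair arguments. For $s>1$, there are four further regimes, which to our knowledge are new. Dimension four is critical, as it is in a different problem on Gaussian fields studied by \citet{A2010}.

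Several of our tools are borrowed. Differencing close pairs, also after removing a coarser fit, belongs to the variance-estimation literature just cited. Our kernel is a twicing kernel \citep{BR1988,NHR2004}. Imitating noise by a rapidly varying function with matched moments follows \citet{WBCL2008} and, earlier, \citet{LNS1999}. The main new step is a way to compare noisy observations with exactly noiseless ones: we absorb the anomalies into the coefficients of a multiscale random transfer function, and we bound sharply the cost of doing so.

Section~\ref{notation} sets up the model, and Section~\ref{threshold} states the main theorem. Sections~\ref{unexplained} and \ref{explained} give the two tests that attain the threshold, and Section~\ref{hidden} gives the matching impossibility result. Section~\ref{conclude} summarizes and lists open problems. Lemmas and proofs are collected in Appendix~\ref{proofs}.

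\section{Setting the stage: the model and the question}
\label{notation}

We observe inputs $X_t\in\R^k$ and outputs
\begin{equation}\label{model}
Y_t=h(X_t)+\sigma\varepsilon_t,\qquad 1\le t\le n .
\end{equation}
The system is anomaly-free when $\sigma=0$. The variables $\varepsilon_t$ are independent and identically distributed (iid) and independent of the inputs. Their law is fixed, has no atoms, and has finite moments of all orders. It need not be centered.

Let $s>0$, and let $\ell$ be the largest integer strictly smaller than $s$. For $h:\R^k\to\R$ with $\ell$ continuous derivatives, $\|h\|_s$ denotes the largest of the numbers
\[
\sup_x|\partial^a h(x)|\quad(|a|\le \ell),
\qquad
\sup_{x\ne y}\frac{|\partial^a h(x)-\partial^a h(y)|}{|x-y|^{s-\ell}}\quad(|a|=\ell).
\]
The transfer function is only known to belong to $\HH=\{h:\|h\|_s\le 1\}$. Any other radius reduces to this one by rescaling the outputs.

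The inputs $(X_t)_{t\in\mathbb Z}$ are strictly stationary, and $X_t$ has a conditional density $p_t$ given $(X_u)_{u<t}$. Let $f$ be the marginal density. Let $\beta(t)$ be the total variation distance between the joint law of $(X_u)_{u\le 0}$ and $(X_u)_{u\ge t}$ and the product of their laws. We call $\WW=[0,1]^k$ the window; any other cube would do. The following conditions will be used.
\begin{description}
\item[X1:] There is a constant $M$ such that $p_t\le M$ almost surely.
\item[X2:] The inputs are ergodic, and there is $c_0>0$ such that, with positive probability, $p_t\ge c_0$ almost everywhere on $\WW$.
\item[X3:] $\|f\|_s<\infty$, and $\beta(t)=O(t^{-a})$ for every $a>0$.
\end{description}

\begin{note}
Every causal Gaussian vector ARMA series with a non-singular innovation covariance satisfies all three conditions. Indeed, $p_t$ is a Gaussian density with a fixed non-singular covariance, and $\beta(t)$ decays geometrically \citep{M1988}. Conditions X1 and X2 also allow long memory.
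\end{note}

A test is a function $\Phi$ of the $n$ observed pairs with values in $[0,1]$, interpreted as the probability of raising an alarm. Its risk against anomalies of size at least $\sigma_n$ is
\[
\mathcal R_n(\Phi,\sigma_n)=\sup_{h\in\HH}\E_{h,0}(\Phi)
+\sup_{h\in\HH,\ \sigma\ge\sigma_n}\E_{h,\sigma}(1-\Phi).
\]
A test that ignores the data has risk $1$.

\begin{question}\label{question}
For which sequences $\sigma_n>0$ can the risk be made to tend to $0$?
\end{question}

\section{Anomaly detection: the threshold}
\label{threshold}

The answer to Question~\ref{question} is given by the sequence
\begin{equation}\label{rate}
\sigma_n^*=
\begin{cases}
n^{-2s/k} & \text{when } s\le 1,\\
n^{-(s+1)}(\log n)^{1-\lfloor s\rfloor} & \text{when } s>1,\ k=1,\\
n^{-(s+1)/k} & \text{when } s>1,\ k=2,3,\\
n^{-(s+1)/4}(\log n)^{-1/4} & \text{when } s>1,\ k=4,\\
n^{-s/k-s/(4s+k-4)} & \text{when } s>1,\ k\ge 5.
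\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let the inputs satisfy X1--X3.
\begin{enumerate}[\rm (i)]
\item If $\sigma_n/\sigma_n^*\to\infty$, then there are tests $\Phi_n$, depending on neither the input law nor the anomaly law, such that $\mathcal R_n(\Phi_n,\sigma_n)\to 0$.
\item If $\sigma_n/\sigma_n^*\to 0$, then $\inf_\Phi\mathcal R_n(\Phi,\sigma_n)\to 1$, even when the tests may depend on both laws.
\end{enumerate}
When $s\le 1$ or $k\le 3$, condition X3 is not needed, and the tests in part {\rm (i)} never raise a false alarm.
\end{theorem}

The theorem is the combination of Theorems~\ref{th-interp}, \ref{th-pairs} and \ref{th-lower} below.

Here is an informal account of the regimes with $s>1$. Neighbouring inputs are typically $\rho=n^{-1/k}$ apart, and they determine the gradient of $h$ to within $\rho^{s-1}$. If two inputs are only $u\rho$ apart, then the difference of their anomaly-free outputs is predictable to within $u\rho^s$. There are about $nu^k$ such pairs. With $\delta=\sigma/\rho^s$ and $u\ge\delta$, each pair carries information of order $(\delta/u)^4$ about the extra variance, and together they carry
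\[
n\,\delta^4u^{k-4}.
\]
When $k\le3$, the closest pairs dominate. When $k=4$, all scales contribute equally, which produces a logarithm. When $k\ge5$, wider pairs dominate, but only up to $u=\delta^{1/s}$, beyond which an admissible function can itself fluctuate like the anomalies. The logarithm for $k=1$ has another source: on a line, tight groups of up to $\lfloor s\rfloor+1$ inputs are more informative than pairs.

\begin{note}
The voltage regulator studied by \citet{SYZ2020} has $k=s=1$ and Gaussian ARMA$(1,1)$ inputs, so its threshold is $n^{-2}$. Their index $I_n$ is a ratio of sums of increments of the sorted outputs. Anomalies change each sum by at most $2\sigma\sum_t|\varepsilon_t|$, and so they leave the limit of $I_n$ unchanged when $\sigma=o(n^{-1})$.
\end{note}

\section{Anomalies that no transfer function explains}
\label{unexplained}

The first test asks whether the data could have come from an anomaly-free system at all.

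\begin{definition}
The pairs $(X_t,Y_t)$, $1\le t\le n$, are \textit{explainable} if there is $\widehat h\in\HH$ such that $\widehat h(X_t)=Y_t$ for every $t$. The \textit{interpolation test} raises an alarm when the pairs are not explainable.
\end{definition}

This test never raises a false alarm. When $k=s=1$, it checks that the outputs, and the slopes between consecutive sorted pairs, are at most $1$ in absolute value. Its threshold is
\[
\tau_n=
\begin{cases}
\sigma_n^* & \text{when } s\le1 \text{ or } k\le 3,\\
n^{-(s+1)/k} & \text{when } s>1 \text{ and } k\ge 4.
\end{cases}
\]

\begin{theorem}\label{th-interp}
\begin{enumerate}[\rm (i)]
\item\label{interp-1} If X2 holds and $\sigma_n/\tau_n\to\infty$, then the probability that the pairs are explainable tends to $0$, uniformly over $h\in\HH$ and $\sigma\ge\sigma_n$.
\item\label{interp-2} If X1 holds, $\|h\|_s<1$, and $\sigma=\sigma_n$ with $\sigma_n/\tau_n\to0$, then this probability tends to $1$.
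\end{enumerate}
\end{theorem}

\begin{note}
The proof of part~\eqref{interp-1} uses only one property of the outputs. Given all the inputs and all the other outputs, an output $Y_t$ with $X_t\in\WW$ should fall into any interval of length $u\sigma$ with a probability that tends to $0$ uniformly as $u\to0$. Hence, part~\eqref{interp-1} also covers serially dependent anomalies with this property. It covers input-stage anomalies $Y_t=h(X_t+\sigma\eta_t)$ with small $\sigma$ as well, provided that the $\eta_t$ are iid, independent of the inputs, bounded, and have a bounded density, and that one partial derivative of $h$ exceeds a positive constant near $\WW$.
\end{note}

\section{Explainable yet detectable anomalies}
\label{explained}

Suppose that a test has false-alarm probability at most $\alpha$ for every $h\in\HH$ and every deterministic input sequence. Then it is at most $\alpha$ on all explainable data, and by Theorem~\ref{th-interp} it is powerless below $\tau_n$. To do better, we must use the fact that a genuine transfer function is fixed before the random inputs arrive.

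Let $s>1$ and $k\ge4$, in which case $\sigma_n^*/\tau_n\to0$. Fix a non-zero $\chi\in C_c^\infty(\R^k)$ that is non-negative and vanishes outside $\WW$. Fix also an even $L\in C_c^\infty(\R^k)$ with integral $1$ and vanishing moments of orders $1,\dots,\ell$. For $a>0$, put $L_a=a^{-k}L(\cdot/a)$ and $K_a=2L_a-L_a*L_a$. We use the kernel
\begin{equation}\label{kernel}
K=\frac1J\sum_{j=0}^{J-1}K_{2^{-j}b},
\qquad b=(\sigma_n^*)^{1/s},
\qquad
J=\begin{cases}
\big\lceil \frac{s-1}{8s}\log_2 n\big\rceil & \text{when } k=4,\\
1 & \text{when } k\ge5.
\end{cases}
\end{equation}
With $N=\lfloor n/3\rfloor$, the test proceeds in two steps.
\begin{description}
\item[Step 1:] If the first $N$ pairs are not explainable, raise an alarm. Otherwise, choose $\widehat h\in\HH$ that interpolates them, using these pairs only.
\item[Step 2:] From the last $N$ pairs, compute the residuals $\widetilde Y_t=Y_t-\widehat h(X_t)$ and the index
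\[
T_n=\frac1{N(N-1)}\sum_{t\ne u}\chi(X_t)\chi(X_u)K(X_t-X_u)\big(\widetilde Y_t-\widetilde Y_u\big)^2 .
\]
Raise an alarm if $T_n>\sigma_n^*\sigma_n$.
\end{description}
The interpolant can be chosen measurably, because $\HH$ is compact under locally uniform convergence.

\begin{theorem}\label{th-pairs}
Let $s>1$ and $k\ge4$, and let the inputs satisfy X1--X3. If $\sigma_n/\sigma_n^*\to\infty$, then the risk of the two-step test against anomalies of size at least $\sigma_n$ tends to $0$.
\end{theorem}

In particular, let $\|h\|_s<1$ and $\sigma_n^*\ll\sigma\ll\tau_n$. With probability tending to $1$, the anomalies are detected although every observation lies on the graph of a single admissible function.

\section{Undetectable anomalies}
\label{hidden}

The previous section shows that explainability does not prevent detection. For an impossibility result, we need a random transfer function, independent of the inputs, whose exact values have nearly the same joint law as anomaly-affected outputs.

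\begin{theorem}\label{th-lower}
If X1 holds and $\sigma_n/\sigma_n^*\to0$, then $\inf_\Phi\mathcal R_n(\Phi,\sigma_n)\to1$.
\end{theorem}

One construction serves all five cases of~\eqref{rate}. Under both hypotheses, the transfer function contains independent random polynomial bumps at all scales below $n^{-1/k}$. Under the anomaly-free hypothesis, it also contains a rapidly varying term whose first few moments agree with those of the anomalies. At the observed inputs, both this term and the true anomalies amount to small shifts of the coefficients of the bumps. We can therefore compare two product measures on the coefficients, which is much easier than comparing the laws of the outputs directly.

\section{A summary and open problems}
\label{conclude}

We have found the order of the smallest detectable systematic anomaly for every smoothness and every number of inputs. When $s\le1$ or $k\le3$, checking whether the data are explainable is optimal, and it needs no mixing rate. When $s>1$ and $k\ge4$, this check is not optimal, and the threshold is attained by pooling many close pairs of inputs.

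Several questions remain open. We do not know the threshold for $s>1$ and $k\ge4$ when the input density is unknown and rough; the work of \citet{AP2026} suggests that this case is delicate. For input-stage anomalies we have only an upper bound. Heavy-tailed anomalies are covered by the proof of Theorem~\ref{th-interp}\eqref{interp-1} but not by the lower bound, and their occasional large values may make them easier to detect. Finally, our tests use a fixed sample size, whereas monitoring calls for sequential versions.

\appendix

\section{Technical details}
\label{proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $\sigma$, and $n$ is taken to be large. We put $\rho=n^{-1/k}$ and, for $0<u\le1$,
\[
\Psi(u)=
\begin{cases}
u^{k/s} & \text{when } s\le1,\\
u\,\big(1+\log(1/u)\big)^{\lfloor s\rfloor-1} & \text{when } s>1,\ k=1,\\
u^k & \text{when } s>1,\ k\ge2 .
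\end{cases}
\]
In every case $n\Psi(\tau_n/\rho^s)\asymp1$. We shall use the elementary fact that a product of $j$ independent uniform variables on $[0,1]$ is at most $u$ with probability
\begin{equation}\label{product}
u\sum_{i=0}^{j-1}\frac{\log^i(1/u)}{i!}\asymp u\,\big(1+\log(1/u)\big)^{j-1}.
\end{equation}

\subsection{The interpolation test}

The first lemma extracts independent points from the time series by the splitting device of \citet{N1978}.

\begin{lemma}\label{poisson}
Under X2, there are $c>0$ and, on an enlarged probability space, Poisson processes $\Pi_n$ on $\WW$ of intensity $cn$ such that $\PP(\Pi_n\subset\{X_1,\dots,X_n\})\to1$.
\end{lemma}

\begin{proof}
Let $E_t$ be the event that $p_t\ge c_0$ almost everywhere on $\WW$. Let $\zeta_t$ be iid uniform on $[0,1]$ and independent of everything else. Mark the time $t$ if $E_t$ occurs, $X_t\in\WW$, and $\zeta_t\le c_0/p_t(X_t)$. For $B\subset\WW$, the conditional probability, given the past, that $t$ is marked and $X_t\in B$ equals $c_0|B|\mathbf 1_{E_t}$. By the ergodic theorem, the marked times have a positive frequency, say $2c$. The inputs at successive marked positive times are therefore iid uniform on $\WW$. Let $\Pi_n$ consist of the first $N_n$ of them, where $N_n$ is an independent Poisson variable with mean $cn$.
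\end{proof}

When $s>1$, fix finitely many points in the interior of the left half of the unit cube such that a polynomial of degree at most $\ell$ is determined by its values at them. Surround them by small disjoint balls within that half. If the balls are small enough, then for any choice of one point in each ball, the coefficients of such a polynomial are at most $C$ times its largest absolute value at the chosen points. Every cube contains homothetic copies of these balls. We say that a finite set \textit{fills} the cube if it meets each copy.

\begin{lemma}\label{gradient}
Let $s>1$ and $\|e\|_s\le2$. If $|e|\le a^s$ on a set that fills a cube of side $a\le1$, then $|\nabla e|\le Ca^{s-1}$ on the cube.
\end{lemma}

\begin{proof}
The Taylor polynomial of degree $\ell$ of $e$ at a point $x$ of the cube differs from $e$ by at most $Ca^s$ on the cube. It is thus $O(a^s)$ at one point of each ball. After the cube is rescaled to unit size, its coefficients are $O(a^s)$. Hence its gradient at $x$, which is $\nabla e(x)$, is $O(a^{s-1})$.
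\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-interp}\eqref{interp-1}]
Define
\[
\Delta_t=\sup\big\{|e(X_t)|:\ \|e\|_s\le2,\ e(X_u)=0\text{ for all }u\in\{1,\dots,n\}\setminus\{t\}\big\}.
\]
We claim that
\begin{equation}\label{slack}
\min_{t:\,X_t\in\WW}\Delta_t=O_{\PP}(\tau_n).
\end{equation}
Divide $\WW$ into $\lceil1/\rho\rceil^k\ge n$ cubes of side $a\asymp\rho$, and let $0<\delta<1$. In each of three cases we define a \textit{favourable} cube. Such a cube contains a point $x\in\Pi_n$ at which $|e(x)|\le Ca^s\delta$ whenever $\|e\|_s\le2$ and $e$ vanishes on the rest of $\Pi_n$.

When $s\le1$, a cube is favourable if it contains two points of $\Pi_n$ within distance $a\delta^{1/s}$ of each other. The bound is then the H\"older condition.

When $s>1$ and $k\ge2$, a cube is favourable if $\Pi_n$ fills it and its right half contains two points of $\Pi_n$ within distance $a\delta$. The bound follows from Lemma~\ref{gradient}.

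When $s>1$ and $k=1$, put $j=\lfloor s\rfloor$. An interval is favourable if it contains distinct points $x,x_1,\dots,x_{j+1}$ of $\Pi_n$ with $\prod_{i\le j}|x-x_i|\le a^j\delta$. On this interval $|e^{(j)}|\le2a^{s-j}$ almost everywhere. For integer $s$ this is immediate, and for other $s$ it holds because $e^{(j)}$ has a zero there by Rolle's theorem. The remainder formula for interpolation at $x_1,\dots,x_j$ gives $|e(x)|\le2a^{s-j}\prod_{i\le j}|x-x_i|\le 2a^s\delta$.

In all cases a cube is favourable with probability at least $c\Psi(\delta)$. In the third case, we condition on there being exactly $j+2$ points and apply~\eqref{product}, noting that given $x$ the variables $|x-x_i|/a$ are independent and stochastically smaller than uniform ones. Different cubes are independent, so none is favourable with probability at most $\exp(-cn\Psi(\delta))$. For $\delta=A\tau_n/\rho^s$ with fixed $A\ge1$, this is at most $\exp(-cA)$ for large $n$. Together with Lemma~\ref{poisson}, this proves~\eqref{slack}.

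Let $t$ attain the minimum in~\eqref{slack}; it depends on the inputs only. Given the inputs and all the other outputs, the values of $Y_t$ that make the data explainable lie in an interval of length $\Delta_t$. Their conditional probability is at most $\sup_y\PP(y\le\varepsilon_1\le y+u)$ evaluated at $u=\Delta_t/\sigma_n$. This supremum tends to $0$ as $u\to0$, because $\varepsilon_1$ has no atoms. Since $\Delta_t/\sigma_n\to_{\PP}0$, the assertion follows.
\end{proof}

\subsection{Absorbing anomalies into a transfer function}

The next two lemmas serve both Theorem~\ref{th-interp}\eqref{interp-2} and Theorem~\ref{th-lower}. We work with the rescaled inputs $Z_t=X_t/\rho$. Put $m=\lfloor s\rfloor+1$. Let $s'=s$ if $s$ is not an integer, and $s'=s+1/2$ if it is. Then $\kappa:=s'-m+1$ belongs to $(0,1)$.

For a given $t$, let $z_1,\dots,z_m$ be the vectors from $Z_t$ to its $m$ nearest neighbours in the sample, with lengths $d_1\le\dots\le d_m$. Put $a_i=\min\{d_i,1\}$, and define
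\begin{equation}\label{pi}
R_t=a_m,\qquad \pi_t=a_1\cdots a_{m-1}\,a_m^{\kappa}\,\omega_t .
\end{equation}
Here $\omega_t=\max\{1,\,a_m\sin\gamma/a_2\}$ when $k\ge2$ and $m\ge3$, with $\gamma$ the angle between $z_1$ and $z_2$, and $\omega_t=1$ otherwise. The quantity $\pi_t$ measures how far the value of a smooth function at $Z_t$ can be moved without moving its values at the other sample points.

\begin{lemma}\label{tail}
Under X1, for $0<u\le1$ and $j\le m$,
\begin{equation}\label{tail-1}
\PP(d_j\le u)\le Cu^{kj},\qquad \PP(\pi_t\le u)\le C\Psi(u).
\end{equation}
Consequently, for each $p>k/\min\{s,1\}$ and all $0<\delta\le1$,
\begin{equation}\label{tail-2}
\E\min\{1,(\delta/\pi_t)^p\}\le C\Psi(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $t,t_1,\dots,t_j$ be distinct. Given the earliest of the corresponding inputs, the other $j$ have a joint density bounded by $M^j$, and the map from them to the differences $X_{t_i}-X_t$ preserves volume. The differences $Z_{t_i}-Z_t$ therefore have a joint density bounded by $(M/n)^j$. Summing over $t_1,\dots,t_j$, we get
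\begin{equation}\label{volume}
\PP\big((z_1,\dots,z_j)\in B\big)\le M^j|B|
\end{equation}
for all Borel $B\subset\R^{kj}$. This gives the first bound in~\eqref{tail-1}. It also gives the second when $m=1$, because then $\pi_t=a_1^s$.

Let $m\ge2$ and $u<1$. We split the event $\pi_t\le u$ according to the number $j\ge1$ of indices $i\le m$ with $d_i<1$, and we apply~\eqref{volume} to each part. If $j=1$, then $\pi_t\ge d_1$, and the volume is $O(u^k)$.

Suppose that $k=1$. If $j<m$, then $\pi_t=d_1\cdots d_j$, and the volume is $O(\Psi(u))$ by~\eqref{product}. If $j=m$, then for fixed $z_m$ the volume of the set $\{d_1\cdots d_{m-1}\le ud_m^{-\kappa}\}$ is at most $C\Psi(u)d_m^{-\kappa}$. This is integrable over $|z_m|<1$, since $\kappa<1$.

Suppose that $k\ge2$ and $j\ge2$, and put $\eta=\min\{1/4,1-\kappa\}$. Then
\[
\pi_t\ge d_1\,d_2^{1-\eta}\,d_3\cdots d_j\,(\sin\gamma)^\eta .
\]
For $m=2$ this holds because $\kappa\le1-\eta$. For $m\ge3$ it follows from $\omega_t\ge(a_m\sin\gamma/a_2)^\eta$ and $a_m^{\kappa+\eta}\ge a_m$. Since $\eta k<k-1$, the function $(\sin\gamma)^{-\eta k}$ is integrable over the unit sphere. Integration over $z_1$ in polar coordinates thus gives at most $Cu^k(d_2^{1-\eta}d_3\cdots d_j)^{-k}$. We integrate successively over $z_2,\dots,z_j$, with $|z_i|\le d_{i+1}$ for $i<j$ and $|z_j|<1$, each time using
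\[
\int_{|z|\le d}|z|^{-k+\eta k}\dd z=Cd^{\eta k}.
\]
The result is $O(u^k)$, which completes the proof of~\eqref{tail-1}.

Finally, for every event $A$,
\begin{equation}\label{layer}
\E\big(\min\{1,(\delta/\pi_t)^p\}\mathbf 1_A\big)
=p\,\delta^p\int_\delta^\infty\PP(\{\pi_t\le u\}\cap A)\,u^{-p-1}\dd u ,
\end{equation}
and~\eqref{tail-2} follows from~\eqref{tail-1}.
\end{proof}

Fix $\psi\in C_c^\infty(\R^k)$ with $\psi(v)=1$ for $|v|\le\sqrt k$ and $\psi(v)=0$ for $|v|\ge2\sqrt k$. Let $P_w$ be the polynomial of degree at most $m-1$ with coefficient vector $w\in\R^D$. For $Q=(j,\nu)$ with integer $j\ge0$ and $\nu\in\mathbb Z^k$, and for a bounded family $\theta=(\theta_Q)$ in $\R^D$, put
\[
B_{Q,w}(z)=2^{-js'}\psi(2^jz-\nu)P_w(2^jz-\nu),
\qquad
G_\theta=\sum_QB_{Q,\theta_Q}.
\]
The map $\theta\mapsto G_\theta$ is linear, and
\begin{equation}\label{norm}
\|\rho^sG_\theta(\cdot/\rho)\|_s\le\|G_\theta\|_s\le C\sup_Q|\theta_Q| .
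\end{equation}
The first inequality holds because $\rho\le1$. For the second, let all $|\theta_Q|\le1$. The bumps of level $j$ have bounded overlap, so the derivatives of order $i\le m$ of their sum are $O(2^{j(i-s')})$. Hence the derivatives of $G_\theta$ up to order $m-1$ are bounded. Those of order $m-1$ vary over a distance $d$ by at most $C\sum_j2^{-j\kappa}\min\{1,2^jd\}\le Cd^\kappa$.

Let $0<\delta<1$ and $r=\delta^{1/s}$. Link two times $t$ and $u$ if $|Z_t-Z_u|<4\sqrt k\,r$, and call the connected components \textit{clusters}. Let $\mathcal G$ be the event that $R_t\ge160\sqrt k\,mr$ for all $t$. By Lemma~\ref{tail}, for small $\delta$,
\begin{equation}\label{good}
\PP(\mathcal G^c)\le Cn\delta^{km/s}\le Cn\Psi(\delta).
\end{equation}

\begin{lemma}\label{cardinal}
On $\mathcal G$, there are indices $Q(t)$ and vectors $w_t\in\R^D$, depending on the inputs only, such that
\begin{enumerate}[\rm (a)]
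\item $B_{Q(t),w_t}$ equals $1$ at $Z_t$ and $0$ at all the other sample points;
\item $|w_t|\le C/\pi_t$;
\item the map $t\mapsto Q(t)$ is constant on clusters and takes each value at most $m$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $t$, we first find a polynomial $P$ of degree at most $m-1$, with coefficients bounded by $C$, such that
\begin{equation}\label{poly}
P(0)=\pi_tR_t^{-s'},\qquad P(z_i/R_t)=0\quad\text{whenever }d_i<R_t .
\end{equation}
If $\omega_t=1$, then we take the product over $i<m$ of the affine functions $v\mapsto a_i/R_t-\langle v,z_i/d_i\rangle$. If $\omega_t>1$, then $d_1\le d_2<R_t$. The distance from the origin to the line through $v_1=z_1/R_t$ and $v_2=z_2/R_t$ is
\[
\frac{|v_1||v_2|\sin\gamma}{|v_1-v_2|}\ge\frac{|v_1|\sin\gamma}2 .
\]
Hence there is an affine function, with gradient of length at most $2$, that vanishes at $v_1$ and $v_2$ and equals $|v_1|\sin\gamma=|v_1||v_2|\omega_t$ at the origin. Using it in place of the first two factors gives~\eqref{poly}.

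A cluster has at most $m$ members. Otherwise a member $t$ would have $m$ neighbours within distance $4\sqrt k\,mr<R_t$, contrary to $R_t\le d_m$. Choose a member $t_0$ of the cluster and write $R=R_{t_0}$. The diameter of the cluster is at most $R/40$. The distance from a point to the $(m+1)$st nearest sample point is a $1$-Lipschitz function, so $|R_t-R|\le R/40$ throughout the cluster. Choose $j\ge0$ and $\nu\in\mathbb Z^k$ such that
\[
10\sqrt k\le2^jR<20\sqrt k,\qquad |2^jZ_{t_0}-\nu|\le\sqrt k/2,
\]
and assign $Q=(j,\nu)$ to the whole cluster.

For every member $t$ we have $|2^jZ_t-\nu|\le\sqrt k$. Thus $\psi(2^j\cdot-\nu)$ equals $1$ at $Z_t$, and it vanishes beyond the distance $3\sqrt k\,2^{-j}\le0.3R<R_t$ from $Z_t$. Its support therefore contains at most $m$ sample points, which proves (c). By~\eqref{poly}, the function
\[
z\mapsto\psi(2^jz-\nu)\,P\big((z-Z_t)/R_t\big)/P(0)
\]
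has property (a). The variable $(z-Z_t)/R_t$ is an affine function of $2^jz-\nu$ with bounded coefficients. Hence the displayed function equals $B_{Q,w_t}$ with $|w_t|\le C(2^jR_t)^{s'}/\pi_t\le C/\pi_t$.
\end{proof}

For any numbers $\xi_1,\dots,\xi_n$, the lemma gives, on $\mathcal G$,
\begin{equation}\label{absorb}
G_W(Z_t)=\delta\xi_t\quad\text{for all }t,
\qquad\text{where}\quad W_Q=\delta\sum_{t:\,Q(t)=Q}\xi_tw_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th-interp}\eqref{interp-2}]
Put $\delta=\sigma_n/\rho^s$. Then $n\Psi(\delta)\to0$, and $\PP(\mathcal G)\to1$ by~\eqref{good}. Take $\xi_t=\varepsilon_t$ in~\eqref{absorb}, and let $e=\rho^sG_W(\cdot/\rho)$. The function $h+e$ interpolates the data, and $\|e\|_s\le C\max_t\delta|\varepsilon_t|/\pi_t$ by~\eqref{norm}. For fixed $\eta>0$, Markov's inequality given the inputs and bound~\eqref{tail-2} yield
\[
\PP\Big(\max_t\delta|\varepsilon_t|/\pi_t>\eta\Big)
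\le C_\eta\sum_{t=1}^n\E\min\{1,(\delta/\pi_t)^p\}\le C_\eta\,n\Psi(\delta)\to0 .
\]
Since $\|h\|_s<1$, we have $h+e\in\HH$ with probability tending to $1$.
\end{proof}

\subsection{The two-step test}

\begin{proof}[Proof of Theorem~\ref{th-pairs}]
Put $\Gamma=\rho^{s-1}$ and $l_n=\lceil n^{1/(2s)}\rceil$.

\smallskip\noindent\textit{The kernel.}
The kernel~\eqref{kernel} vanishes for $|v|>Cb$, and $\int|K|\le C$. Moreover,
\begin{equation}\label{K}
\sup|K|=o(n^2),\qquad
\frac{\Gamma^4}{n^2}\int K(v)^2|v|^4\dd v\le C(\sigma_n^*)^4,\qquad
\frac{l_n}{n}(\Gamma b)^4=o\big((\sigma_n^*)^4\big).
\end{equation}
To verify this when $k\ge5$, write $b=\rho\lambda$ with $\lambda=n^{-1/(4s+k-4)}$. We have $n^2b^k=n\lambda^k\to\infty$, which gives the first statement. The second expression is of order $n^{-2}\Gamma^4b^{4-k}=n^{-1}\rho^{4s}\lambda^{4-k}=b^{4s}$. The third statement follows from $(\Gamma b)^4/(nb^{4s})=\lambda^k\le n^{-1/s}$.

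When $k=4$, the smallest bandwidth $b_1=2^{1-J}b$ satisfies $n^2b_1^4\ge n^{(s-1)/(2s)}(\log n)^{-1/s}\to\infty$. Summing a geometric series gives $|K(v)|\le CJ^{-1}\max\{|v|,b_1\}^{-4}$. This proves the first statement and shows that $\int K(v)^2|v|^4\dd v\le C/J$. The second statement follows because $n^{-2}\Gamma^4/\log n=(\sigma_n^*)^4$. For the third, $(\Gamma b)^4/(nb^{4s})=n^{-1/s}(\log n)^{1-1/s}$.

\smallskip\noindent\textit{Step 1 of the test.}
By Theorem~\ref{th-interp}\eqref{interp-1}, Step~1 raises an alarm with probability tending to $1$, uniformly over $\sigma\ge\rho^{s+1/2}$. It never does so when $\sigma=0$. We may thus assume that $0\le\sigma\le\rho^{s+1/2}$ and that the test reaches Step~2. Put $e=h-\widehat h$, so that $\|e\|_s\le2$. All moments of $\varepsilon_1$ are finite, so with probability tending to $1$ we have $\max_{t\le N}|\varepsilon_t|\le\rho^{-1/2}$. In that case $|e(X_t)|\le\rho^s$ for all $t\le N$.

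For $x\in\WW$, let $a(x)$ be the smallest side, not less than $\rho$, of a dyadic subcube of $\WW$ that contains $x$ and is filled by $\Pi_N$. Put $a(x)=1$ if there is no such cube. For dyadic $a\in[\rho,1]$ we have $\PP(a(x)>a)\le C\exp(-cna^k)$, and therefore $\E\int_{\WW}a(x)^{4(s-1)}\dd x\le C\Gamma^4$. By Lemmas~\ref{poisson} and \ref{gradient}, $|\nabla e(x)|\le Ca(x)^{s-1}$ for all $x\in\WW$ with probability tending to $1$. Hence the probability that Step~2 is reached and the bound
\begin{equation}\label{pilot}
\int_{\WW}|\nabla e|^4\le S\,\Gamma^4
\end{equation}
fails is at most $C/S+o(1)$, uniformly in $h$ and $\sigma$.

At the cost of an error $\beta(N)$ in all probabilities, we may treat the first and the last blocks of observations as independent. We condition on the first block, assume~\eqref{pilot}, and allow constants to depend on $S$. Since $\WW$ is convex, Jensen's inequality gives
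\begin{equation}\label{increment}
\int_{\{x:\ x,\,x+v\in\WW\}}|e(x+v)-e(x)|^4\dd x\le C\Gamma^4|v|^4 .
\end{equation}

\smallskip\noindent\textit{The centre of $T_n$.}
Let $F_{tu}$ denote the summand in $T_n$, and let $\mu$ be its expectation computed as if $X_t$ and $X_u$ were independent. With $g=\chi f$ and the inner product of $L^2(\R^k)$,
\[
\mu=2\sigma^2\Var(\varepsilon_1)\langle g,K*g\rangle+2\langle ge^2,K*g\rangle-2\langle ge,K*(ge)\rangle .
\]
The functions $g$, $ge$ and $ge^2$ vanish outside $\WW$ and have bounded norms $\|\cdot\|_s$. For any two of them, say $g_1$ and $g_2$, and $a\le b$,
\[
\langle g_1,g_2\rangle-\langle g_1,K_a*g_2\rangle
=\langle g_1-L_a*g_1,\ g_2-L_a*g_2\rangle=O(a^{2s}).
\]
Since $\langle ge^2,g\rangle=\langle ge,ge\rangle$ and $b^s=\sigma_n^*$, we obtain
\begin{equation}\label{mean}
\mu=c_*\sigma^2+O\big((\sigma_n^*)^2\big),\qquad c_*=2\Var(\varepsilon_1)\int g^2 .
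\end{equation}
The constant $c_*$ is positive, because X2 makes $f$ positive on $\WW$.

\smallskip\noindent\textit{The fluctuations of $T_n$.}
We expand $\E(T_n-\mu)^2$ into the terms $\E(F_{tu}-\mu)(F_{t'u'}-\mu)$, each with weight of order $n^{-4}$. By X1, any $j$ distinct inputs have a joint density bounded by $M^j$. There are three kinds of terms.

First, $O(n^2)$ terms have $\{t,u\}=\{t',u'\}$. By~\eqref{increment}, each is at most $C\int K(v)^2(\Gamma^4|v|^4+\sigma^4)\dd v$. By~\eqref{K}, they contribute $O((\sigma_n^*)^4)+o(\sigma^4)$.

Second, among the remaining terms, $O(n^3l_n)$ have two of the four times within $l_n$ of each other, possibly equal. We bound the product of the two squared residual differences by the sum of their fourth powers, and we use~\eqref{increment} and $\int|K|\le C$. Whether there are three or four distinct times, this gives $\E|F_{tu}F_{t'u'}|\le C((\Gamma b)^4+\sigma^4)$. The same bound holds for $(\E|F_{tu}|)^2$ and $\mu^2$. By~\eqref{K}, these terms contribute $o((\sigma_n^*)^4+\sigma^4)$.

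Third, in all the other terms the law of the four inputs is within $3\beta(l_n)$ of the product law, under which the term vanishes. After averaging over the anomalies, the integrand is bounded by $C\sup|K|^2\le Cn^4$. These terms contribute $O(n^4\beta(l_n))$, which is $o((\sigma_n^*)^4)$ by X3.

We combine these bounds with~\eqref{mean}. Since $S$ is arbitrary, we conclude that, on the event that Step~2 is reached,
\[
T_n=\big(c_*+o_{\PP}(1)\big)\sigma^2+O_{\PP}\big((\sigma_n^*)^2\big)
\]
uniformly over $h\in\HH$ and $0\le\sigma\le\rho^{s+1/2}$. The theorem follows, because $(\sigma_n^*)^2\ll\sigma_n^*\sigma_n\ll\sigma_n^2$.
\end{proof}

\subsection{The lower bound}

For random vectors $U$ and $U'$ with densities $A$ and $A'$, let $H^2(U,U')=\int(\sqrt A-\sqrt{A'})^2$. The distance $H$ dominates the total variation distance, and it does not increase when the same map is applied, or the same independent vector is added, to both arguments. Its square is at most $2$ and is subadditive over products.

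Two more lemmas are needed. The first compares small shifts of a compactly supported density. Compact support keeps our random transfer function in a fixed H\"older ball, so that no logarithm is lost.

\begin{lemma}\label{hellinger}
Let $q\ge1$ be an integer. Let $\theta\in\R^D$ have density $\varphi^{2q}$, where $\varphi\ge0$ is smooth and vanishes outside the unit ball. Let $W$ and $W'$ be independent of $\theta$ and have the same mixed moments of all orders less than $q$. Then
\[
H^2(\theta+W,\theta+W')\le C\big(\E|W|^{2q}+\E|W'|^{2q}\big),
\]
where $C$ depends only on $\varphi$, $q$ and $D$.
\end{lemma}

\begin{proof}
Write $\lambda^{2q}=\E|W|^{2q}+\E|W'|^{2q}$. The two densities are $A(y)=\E\varphi^{2q}(y-W)$ and $A'(y)=\E\varphi^{2q}(y-W')$. Let $\Lambda$ be the Lipschitz constant of $\varphi$. The derivatives of order $q$ of $\varphi^{2q}$ are bounded by $C\varphi^q$, and $\varphi\le\varphi(y)+\Lambda|W|$ on the segment from $y$ to $y-W$. In Taylor's formula at $y$, the terms of order less than $q$ cancel, and so
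\[
|A(y)-A'(y)|\le C\big(\lambda^q\varphi(y)^q+\lambda^{2q}\big).
\]
If $\varphi(y)>2\Lambda\lambda$, then Jensen's inequality gives $A(y)\ge(\varphi(y)/2)^{2q}$, and hence
\[
\big(\sqrt{A(y)}-\sqrt{A'(y)}\big)^2\le\frac{(A(y)-A'(y))^2}{A(y)}\le C\lambda^{2q}.
\]
If $\varphi(y)\le2\Lambda\lambda$, then the left-hand side is at most $|A(y)-A'(y)|\le C\lambda^{2q}$. We integrate this bound over $|y|\le2$. The integral over $|y|>2$ is at most $\PP(|W|>1)+\PP(|W'|>1)\le\lambda^{2q}$.
\end{proof}

\begin{lemma}\label{field}
For every integer $q\ge1$, there is a random function $V$ on $\R^k$ such that
\begin{enumerate}[\rm (a)]
\item $\|V\|_s$ is bounded by a non-random constant;
\item $\E V(z)^j=\E\varepsilon_1^j$ for all $z$ and $1\le j\le q$;
\item the restrictions of $V$ to sets at mutual distances at least $4\sqrt k$ are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
The law of $\varepsilon_1$ has infinite support. Gaussian quadrature therefore gives distinct nodes $v_1,\dots,v_q$ and positive weights $\lambda_i$ with $\sum_i\lambda_iv_i^j=\E\varepsilon_1^j$ for $0\le j\le q$. Divide the circle $\R/\mathbb Z$ into arcs of lengths $\lambda_i$, and let $\chi_{i,\eta}$ be their indicators mollified at scale $\eta$. As $\eta\to0$, the polynomial maps
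\[
y\mapsto\Big(\int_0^1\Big(\sum_iy_i\chi_{i,\eta}(x)\Big)^j\dd x\Big)_{1\le j\le q}
\]
converge coefficientwise to $y\mapsto(\sum_i\lambda_iy_i^j)_{1\le j\le q}$. The Jacobian of the limit at $y=v$ is a non-zero multiple of a Vandermonde determinant. By the inverse function theorem, for small $\eta$ the approximating map also takes the value $(\E\varepsilon_1^j)_{1\le j\le q}$. Thus there is a smooth $1$-periodic function $g$ with $\int_0^1g^j=\E\varepsilon_1^j$ for $1\le j\le q$.

Let $U_\nu$, $\nu\in\mathbb Z^k$, be iid uniform on $[0,1]$, and put
\[
V(z)=g\Big(\sum_\nu U_\nu\psi(z-\nu)\Big).
\]
Properties (a) and (c) follow from the smoothness and the support of $\psi$. For each $z$, at least one factor $\psi(z-\nu)$ equals $1$. The sum is therefore uniform modulo $1$, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Fix an even $q$ with $2q>k/\min\{s,1\}$. Let the coefficients $\theta_Q$ be iid with a density $\varphi^{2q}$ as in Lemma~\ref{hellinger}. Since $\varphi^{2q}=(\varphi^{q/2})^4$, that lemma applies to them both with $q$ and with $2$ in place of $q$. Take $V$ from Lemma~\ref{field}, with $\theta$, $V$, the inputs and the anomalies all independent.

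Put $\delta=C_0\sigma_n/\rho^s$ and $r=\delta^{1/s}$, both of which tend to $0$. Define
\[
h_1(x)=C_0^{-1}\rho^sG_\theta(x/\rho),
\qquad
h_0(x)=h_1(x)+C_0^{-1}(\rho r)^s\,V\big(x/(\rho r)\big).
\]
By~\eqref{norm} and Lemma~\ref{field}(a), both functions belong to $\HH$ if the constant $C_0$ is large enough. We compare the anomaly-free system with transfer function $h_0$ to the system with transfer function $h_1$ and $\sigma=\sigma_n$. The risk of any test is at least $1$ minus the total variation distance between the two laws of the data, so it suffices to show that this distance tends to $0$.

In both systems,
\[
C_0\rho^{-s}Y_t=G_\theta(Z_t)+\delta\xi_t,
\]
with $\xi_t=V(Z_t/r)$ in the first and $\xi_t=\varepsilon_t$ in the second. Condition on inputs for which $\mathcal G$ holds. By~\eqref{absorb}, the right-hand side equals $G_{\theta+W}(Z_t)$ in the first system and $G_{\theta+W'}(Z_t)$ in the second, where $W$ and $W'$ are built from the respective $\xi_t$. Hence the outputs are the same function of $\theta+W$ and of $\theta+W'$.

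In both systems, the $\xi_t$ in different clusters are independent, and every cluster is assigned to a single $Q$. The laws of $\theta+W$ and $\theta+W'$ are therefore products over $Q$. Consequently, the squared total variation distance between the two conditional laws of the outputs is at most
\begin{equation}\label{sumQ}
\sum_QH^2(\theta_Q+W_Q,\ \theta_Q+W'_Q).
\end{equation}

Call $t$ isolated if it forms a cluster by itself, and let $A_t$ be the event that it is not isolated. Split each of $W_Q$ and $W'_Q$ into the sum over isolated times and the sum over the other times. The two sums are independent, and each has at most $m$ terms. The isolated sums have the same mixed moments up to order $q$ in both systems, by independence and Lemma~\ref{field}(b). The other sums have the same mean. We exchange the two sums one after the other, using the triangle inequality for $H$ and Lemma~\ref{hellinger} with the orders $q$ and $2$. Since $|w_t|\le C/\pi_t$ and $H^2\le2$, the sum~\eqref{sumQ} is at most
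\begin{equation}\label{sumt}
C\sum_{t=1}^n\Big(\min\{1,(\delta/\pi_t)^{2q}\}+\min\{1,(\delta/\pi_t)^4\}\mathbf 1_{A_t}\Big).
\end{equation}

By~\eqref{tail-2}, the first summand has expectation $O(\Psi(\delta))$. By~\eqref{tail-1}, $\PP(A_t)\le Cr^k$. Equation~\eqref{layer} then bounds the expectation of the second summand by
\begin{equation}\label{integral}
C\delta^4\int_\delta^\infty\min\big\{\Psi(\min\{u,1\}),\,r^k\big\}\,u^{-5}\dd u\le C\,\Xi(\delta),
\end{equation}
where
\[
\Xi(\delta)=
\begin{cases}
\Psi(\delta) & \text{when } s\le1\text{ or }k\le3,\\
\delta^4\big(1+\log(1/\delta)\big) & \text{when } s>1,\ k=4,\\
\delta^{4+(k-4)/s} & \text{when } s>1,\ k\ge5 .
\end{cases}
\]
Indeed, for $s\le1$ we bound the minimum by $r^k=\Psi(\delta)$. For $s>1$ and $k\le3$ we bound it by its first argument. For $s>1$ and $k\ge4$ we have $\delta<r$, and the left-hand side of~\eqref{integral} is at most $C\delta^4\big(\int_\delta^ru^{k-5}\dd u+r^{k-4}\big)$.

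In all cases $\Psi\le\Xi$. The inputs have the same law in both systems. Hence, by~\eqref{good}, \eqref{sumt}, \eqref{integral} and Jensen's inequality, the total variation distance between the two laws of the data is at most
\[
Cn\,\Xi(\delta)+C\sqrt{n\,\Xi(\delta)} .
\]
Substitution shows that $n\,\Xi(\sigma_n^*/\rho^s)\asymp1$ in each of the five cases of~\eqref{rate}. Moreover, $\Xi(au)\le Ca^{1/2}\,\Xi(u)$ for $0<a,u\le1$. Since $\sigma_n/\sigma_n^*\to0$, we obtain $n\,\Xi(\delta)\to0$, which proves the theorem.
\end{proof}

\end{document}
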